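# BP and Sliding-Window Decoding of Regular QC LDPC Block Codes Over the BEC: Approaching Capacity Without Termination

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the binary erasure channel, the density evolution threshold of belief propagation (BP) decoding for $(J,K)$-regular low-density parity-check (LDPC) codes tends to zero when the weights grow at a fixed rate $R$. It is shown that regular quasi-cyclic block codes are not bound by this threshold. Explicit $J\times K$ arrays of circulant permutation matrices are constructed whose frame error rate under plain BP decoding, with no limit on the number of iterations, tends to zero for every erasure probability below $1-R$ as $K\to\infty$. No termination, shortening, or puncturing is used. For a fixed gap to capacity, any tail-biting length between $\exp(K^{1+o(1)})$ and a double exponential in $K$ can be used, and this range is nearly the largest possible. Wrap-around sliding-window decoding is also analyzed, for degree matrices without short linear relations. With a window of $\omega>1$ syndrome memories, it is shown to work up to erasure probability $(1-R)(1-\omega^{-1/2})^2$ as $K\to\infty$. All the code lengths involved are far beyond the practical range.

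## I. Introduction

On the binary erasure channel (BEC), belief propagation (BP) decoding of random low-density parity-check (LDPC) codes is described by density evolution [2]. For regular codes the prediction is discouraging. Approaching capacity requires growing row and column weights, and the BP threshold then tends to zero.

Two remedies are well known. The first is an irregular degree distribution [3]. The second is a terminated LDPC convolutional code [4], [5], whose known boundary starts a decoding wave. A tail-biting code has no boundary. In [6], its wave is started by shortening, and in [7] a bounded shortened region is shown to suffice for multidimensional coupled ensembles. The analyses in [4]–[7] concern random graphs. For time-invariant LDPC convolutional codes, threshold saturation was observed by simulation in [8].

Bocharova, Kudryashov, Skachek, Rosnes, and Ytrehus [1] treat a quasi-cyclic (QC) LDPC block code as a tail-biting version of a parent convolutional code. Their starting point is that block codes do not share the good BP thresholds of convolutional codes. They therefore follow BP decoding by sliding-window maximum-likelihood (SWML) decoding. They obtain long regular codes by increasing the tail-biting length of a fixed parent code, and compare the simulated performance with density evolution thresholds.

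This suggests a question that does not seem to have been asked. *Is the second decoding stage necessary, or can BP decoding alone bring a regular tail-biting QC code to capacity?* In such a code all parity checks have the same large weight and all time instants are equivalent, so there is no designated place for decoding to begin.

In this paper, we show that BP decoding alone is sufficient for explicit parent codes with growing weights (Theorem 2). The conclusion holds for the frame error rate, with a gap to capacity of $O(\ln K/\sqrt K)$ at row weight $K$. We are not aware of an earlier proof that regular QC block codes can approach capacity under BP decoding. We also show that exponential length is unavoidable for such codes (Theorem 3).

Theorem 2 concerns specially designed parent codes. For typical parent codes with large weights and memory, we prove that the decoder of [1] approaches capacity (Theorem 4). The required ratio of window size to memory depends only on the gap to capacity. Both results use one exact recurrence, which also gives explicit time-invariant terminated codes approaching capacity under BP decoding (Theorem 1).

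Several ideas come from earlier work. Lemma 3 is Elias' argument for product codes [9], and the recurrence of Lemma 1 is a relative of the successive cancellation recurrence for single parity-check product codes [10]. Shifts that let a parity check see its symbols at different stages of decoding appear in universal polar codes [11] and zigzag-decodable codes [12]. Growth from a rare droplet is the mechanism of bootstrap percolation [13], [14]. The thinning step in Appendix B is a form of the area-theorem argument [15].

Section II fixes the notation, and Section III derives the recurrent bound. BP and SWML decoding of block codes are studied in Sections IV and V. Asymptotic consequences are given in Section VI and conclusions in Section VII. The two longer proofs are in the appendices.

## II. Preliminaries

Let $J<K$. A $(J,K)$-regular parent code is given by a $J\times K$ monomial parity-check matrix $H(D)=(D^{w_{jk}})$. The nonnegative integers $w_{jk}$ form the *degree matrix*, and $\mu=\max w_{jk}$ is the syndrome memory. Tail-biting to length $M_0>\mu$ gives the binary QC code with parity checks
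$$
\sum_{k=1}^K x_{k,\tau+w_{jk}}=0,\qquad 1\le j\le J,\quad \tau\in\mathbb Z_{M_0}. \tag{1}
$$
Its length is $KM_0$ and its rate is at least $1-J/K$. We call (1) the check $(j,\tau)$, and say that the symbol $(k,\tau)$ has *column* $k$ and *position* $\tau$. Every symbol belongs to exactly one check of each row $j$. In the proofs, we also use (1) with positions and degrees in other abelian groups.

Symbols are erased independently with probability $\varepsilon\in(0,1)$. We denote by $P_e$ the frame error rate (FER), and by $P_b$ the expected fraction of symbols that are not recovered.

The *BP decoder* recovers a symbol whenever it is the only unknown symbol of a check. It stops when no such check remains.

A *window* of size $W$, where $\mu<W\le M_0$, consists of the positions $a,\dots,a+W-1$ and the checks $(j,\tau)$ with $a\le\tau\le a+W-\mu-1$, all modulo $M_0$. The *SWML decoder* of [1] first runs BP decoding. It then visits $a=0,1,\dots$ cyclically, and recovers every symbol determined by the known symbols and the checks of the current window. We let it run until a full pass recovers nothing.

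Both decoders are monotone: additional known symbols cannot decrease the recovered set. When either stops, no check has exactly one unknown symbol.

The density evolution threshold of the $(J,K)$-regular ensemble [2] satisfies, for $K\ge4$,
$$
\varepsilon_{\rm DE}=\inf_{0<x\le1}\frac{x}{\left(1-(1-x)^{K-1}\right)^{J-1}}\le\frac{2K\ln K}{(K-1)^2}. \tag{2}
$$
The inequality follows by taking $x=2\ln K/(K-1)$.

## III. A Recurrent Bound for BP Decoding

### A. The recurrence

**Lemma 1.** Let $p_{0,1},\dots,p_{0,q}\in[0,1]$, and put
$$
p_{i,k}=p_{i-1,k}\Big(1-\prod_{k<k'\le q}(1-p_{i-1,k'})\Big),\qquad m_i=\sum_{k=1}^q p_{i,k}. \tag{3}
$$
Then $m_i\le1$ for $i\ge m_0$. For every integer $s\ge0$, we have $m_i\le2^{-2^s}$ for $i\ge m_0+s+1$.

*Proof:* By telescoping, $m_{i-1}-m_i=1-\prod_k(1-p_{i-1,k})$. Hence $m_i\le G(m_{i-1})$, where $G(m)=m-1+e^{-m}$.

The function $\psi(m)=m-2e^{-m}$ is increasing and is positive for $m\ge1$. For such $m$,
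$$
\psi(m)-\psi(G(m))=1+e^{-m}\big(2e^{1-e^{-m}}-3\big)\ge1 .
$$
The sequence $m_i$ is nonincreasing. Thus $m_i>1$ implies $0<\psi(m_i)\le m_0-i$, which proves the first statement.

Since $G(m)\le m^2/2$, we have $m_{i+1}/2\le(m_i/2)^2$. Starting from $m_i\le1$, another $s+1$ steps give at most $2^{1-2^{s+1}}\le2^{-2^s}$. ∎

### B. Ladders

Consider (1) over an abelian group $\Gamma$ with a homomorphism $h:\Gamma\to\mathbb R$. The *height* of a symbol $v=(k,\tau)$ is $h(v)=h(\tau)$.

Select some rows and columns, and renumber them as $1,\dots,\ell$ and $1,\dots,q$. They form a *ladder* for $h$ if there are $\delta_1,\dots,\delta_\ell>0$ such that the following hold for every selected row $i$.

- **(L1)** $h(w_{i,k+1})-h(w_{ik})\ge\delta_i$ for $k<q$, and $h(w_{i1})-h(w_{ik})\ge\delta_i$ for $k>q$.
- **(L2)** If $i\ge2$, then $\delta_{i-1}\ge\delta_i+h(w_{iq})-h(w_{i1})$.

Two symbols are at *distance* one if they share a check of a selected row. A symbol in a column $k\le q$ is *$0$-bad* if it is erased. It is *$i$-bad* if it is $(i-1)$-bad and its check in row $i$ contains an $(i-1)$-bad symbol in a column $k'$ with $k<k'\le q$.

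**Lemma 2.** Let a ladder be given, and let symbols be erased independently, with probability $p_{0,k}$ in column $k$. Let $v$ be a symbol in a column $k\le q$, and let $1\le i\le\ell$.

(a) The event that $v$ is $i$-bad depends only on symbols within distance $i$ of $v$. Its probability is $p_{i,k}$, as given by (3).

(b) Suppose that $v$ is not $i$-bad, and that all symbols within distance $i$ of $v$ having height at most $h(v)-\delta_i$ are known. Then BP decoding recovers $v$, using only checks whose symbols are within distance $i$ of $v$.

*Proof:* (a) Let $v=(k,\tau)$. Unfolding the definition shows that the event is determined by the symbols
$$
\Big(k_0,\ \tau+\sum_{j=1}^i(w_{j,k_{j-1}}-w_{j,k_j})\Big),\qquad k=k_i\le k_{i-1}\le\dots\le k_0\le q. \tag{4}
$$
We claim that different sequences give different symbols. This is clear if their values of $k_0$ differ. Otherwise, let $j$ be the smallest index at which they differ. The terms of the sum preceding the $j$-th coincide. By (L1), the heights of the $j$-th terms differ by at least $\delta_j$. By (L2), the total height of the later terms lies in $[0,\delta_j-\delta_i]$ for each sequence. The two positions therefore have different heights.

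It follows that the events of being $(i-1)$-bad, for $v$ and for the symbols in columns $k+1,\dots,q$ of its check in row $i$, depend on disjoint sets. They are independent, and (3) follows by induction.

(b) We use induction on $i$, noting that a symbol which is not $0$-bad is known from the start. If $v$ is not $(i-1)$-bad, the induction hypothesis applies, since the $\delta_i$ decrease.

Otherwise, consider the check of $v$ in row $i$. None of its symbols $v'$ in columns $k+1,\dots,q$ is $(i-1)$-bad. For $i=1$ they are known. For $i\ge2$, (L2) gives $h(v')-\delta_{i-1}\le h(v)-\delta_i$, so they are recovered by the induction hypothesis. By (L1), all remaining symbols of the check except $v$ have height at most $h(v)-\delta_i$ and are known. The check now recovers $v$. ∎

### C. Terminated codes

**Theorem 1.** Let $w_{jk}=(k-1)K^{J-j}$. Terminate the parent code by setting all symbols outside the positions $0,\dots,L-1$ to zero. The resulting code has rate at least $1-(J/K)(1+\mu/L)$. If $J\ge\varepsilon K+s+1$ for an integer $s\ge0$, then BP decoding has
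$$
P_e\le L\,2^{-2^s}.
$$

*Proof:* At most $J(L+\mu)$ checks are nontrivial, which gives the rate. The entire matrix is a ladder for $h(\tau)=\tau$, with $\delta_j=K^{J-j}$. If no symbol at positions $0,\dots,L-1$ is $J$-bad, Lemma 2(b) recovers these positions in turn. Badness is increasing in the erasure pattern, so the known zeros can only help. By Lemmas 1 and 2(a), the expected number of $J$-bad symbols is at most $L2^{-2^s}$. ∎

*Example 1:* Let $J=64$, $K=128$, and $\varepsilon=0.4$. Then $\mu<2^{448}$, and we may take $s=11$. For $L=2^{460}$, the rate exceeds $0.499$ and $P_e\le2^{-1588}$. By comparison, (2) gives $\varepsilon_{\rm DE}<0.078$.

### D. Removing residual erasures

We return to tail-biting codes. We say that a decoder has *profile* $(p_1,\dots,p_K)$ with *range* $A\subseteq\mathbb Z_{M_0}$ if there are events $E(k,\tau)$ such that

- $E(k,\tau)$ has probability $p_k$ and is determined by the erasures at the positions in $\tau+A$;
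- the decoder recovers $(k,\tau)$ whenever $E(k,\tau)$ does not occur.

The *mass* of the profile is $m=\sum_kp_k$. Clearly, $P_b\le m$ and $P_e\le M_0m$.

**Lemma 3.** Let the BP or SWML decoder have profile $(p_k)$ with range $A$ and mass $m$. Suppose that the sets $A+w_{j1},\dots,A+w_{jK}$ are pairwise disjoint for some row $j$. Then the decoder also has the profile
$$
p'_k=p_k\Big(1-\prod_{k'\ne k}(1-p_{k'})\Big) \tag{5}
$$
with range $\bigcup_{k,k'}(A+w_{jk'}-w_{jk})$. Its mass is at most $m^2$.

*Proof:* Let $E'(v)$ be the event that $E(v)$ occurs and that $E(v')$ occurs for some other symbol $v'$ of the check of $v$ in row $j$. Outside $E'(v)$, the symbol $v$ is recovered. The $K$ events of this check depend on disjoint sets of positions, which gives (5). Finally, $p'_k\le p_km$. ∎

## IV. BP Decoding of QC LDPC Block Codes

In a tail-biting code, a stretch that happens to contain no erasures can play the role of the termination. The difficulty is that such stretches can be much rarer than the erasure patterns that stop a wave. We therefore design the degrees in two dimensions, where a wave can pass around an obstacle.

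Every direction in the plane will have its own ladders. The ladders are kept small, so that a starting region appears at a length at which Lemma 3 can still remove all residual erasures.

### A. Construction

The parameters are $J$, $K$, $\varepsilon$, integers $q\ge2$ and $F\ge1$, and an arbitrary $J\times K$ matrix $(f_{jk})$ with entries in $\{0,\dots,F-1\}$. The simplest choice is $F=1$ and $f_{jk}=0$.

Let $s$ be the smallest nonnegative integer such that
$$
2^{2^s}\ge(80K)^{50}\,q\,2^qF^4(12q^3)^{4q+4}, \tag{6}
$$
and put
$$
\ell=\lceil\varepsilon q\rceil+s+3,\qquad g=\lceil K/(2q)\rceil,\qquad N=12q\ell^2,
$$
$$
\rho=FN^{\ell+1},\qquad \Delta=\rho^2,\qquad P=18Kq^{9K\Delta^2},\qquad B=(P+3)\Delta .
$$
Define the vectors
$$
\boldsymbol a_i=FN^{\ell+1-i}\,(1,i)\in\mathbb Z^2,\qquad 1\le i\le\ell .
$$

Give the $K$ columns distinct labels $(b,\kappa)$, where $1\le b\le g$ and $\kappa\in\{\pm1,\dots,\pm q\}$. The first $2g\ell$ rows are called *inner*. They are labeled $(b',i,\sigma)$, where $1\le b'\le g$, $1\le i\le\ell$, and $\sigma=\pm1$. For an inner row $j$ and a column $k$ with these labels, let
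$$
\boldsymbol w_{jk}=(f_{jk},0)+\begin{cases}\sigma\kappa\,\boldsymbol a_i,&b'=b,\\ \boldsymbol 0,&b'\ne b.\end{cases} \tag{7}
$$
The degrees in the inner rows are
$$
w_{jk}=\phi(\boldsymbol w_{jk})+4B^2,\qquad\text{where }\ \phi(x,y)=x+3By. \tag{8}
$$

The remaining $T=J-2g\ell$ rows are called *outer*. The degrees in row $j=2g\ell+i$, $1\le i\le T$, are
$$
w_{jk}=f_{jk}+(k-1)Q_i,\qquad Q_i=9B^2(2K)^{i-1}. \tag{9}
$$

### B. Upper bound on the error probability

**Theorem 2.** There is an absolute constant $C$ with the following property. Let $t\ge1$ be an integer, and suppose that
$$
0<\varepsilon\le\frac{J-t-2q}{K}-C\,\frac{\ln q+\ln\ln(KF)}{q}. \tag{10}
$$
Then (8) and (9) define a $J\times K$ degree matrix with $w_{jk}\equiv f_{jk}\pmod F$ and
$$
\ln\mu\le J\ln(2K)+KF^4q^{Cq}. \tag{11}
$$
For every $M_0\ge2\mu$, BP decoding of the tail-biting code has
$$
P_b\le2^{-2^t},\qquad P_e\le M_0\,2^{-2^t}.
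$$

*Proof:* See Appendix A. ∎

*Remark.* If $F$ divides $M_0$, the Tanner graph covers that of the QC code with degree matrix $(f_{jk})$ and circulant size $F$. Its girth is therefore at least the girth of that code. For example, a prime $F\in[K,2K]$ and $f_{jk}=jk\bmod F$ exclude cycles of length four.

### C. Lower bounds on the error probability

Two elementary bounds limit the lengths at which a result of this kind can hold.

**Theorem 3.** Let $d=(J+1)!$. For every $J\times K$ degree matrix with $J<K$ and every $M_0>\mu$, BP decoding has
$$
P_e\ge1-JKM_0(1-\varepsilon)^{K-1}
\qquad\text{and}\qquad
P_e\ge1-\exp\!\big(-\varepsilon^dM_0/d^2\big).
$$

*Proof:* Decoding can succeed only if there is no erasure or some check has exactly one erasure. The probability of this is at most $(1-\varepsilon)^K+JM_0K\varepsilon(1-\varepsilon)^{K-1}$, which gives the first bound.

A code defined by a $J\times K$ array of circulant permutation matrices with $J<K$ has a nonzero codeword of weight at most $d$ [16], [17]. The support of each of its $M_0$ shifts meets the supports of at most $d^2$ shifts, including itself. Hence at least $M_0/d^2$ shifts have pairwise disjoint supports. Decoding fails if one of these supports is erased, which gives the second bound. ∎

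## V. Sliding-Window Decoding of Typical QC LDPC Codes

We call a degree matrix *free modulo $M_0$* if
$$
\sum_{j,k}z_{jk}w_{jk}\not\equiv0\pmod{M_0}
$$
for every nonzero integer matrix $(z_{jk})$ with $|z_{jk}|\le4K^4$.

Almost all degree matrices of sufficiently large memory are free. Indeed, let the degrees be independent and uniform on $\{0,\dots,\bar\mu\}$, and let $M_0>\bar\mu$. For $z\ne0$, a congruence $zw\equiv c\pmod{M_0}$ has at most $|z|$ solutions. The union bound therefore gives
$$
\Pr(\text{the matrix is not free})\le(9K^4)^{JK+1}/\bar\mu . \tag{12}
$$

**Theorem 4.** For every $\omega>1$ there is a constant $C_\omega$ with the following property. Let the degree matrix be free modulo $M_0$, let $\omega\mu\le W\le M_0$, and let $t\ge1$ be an integer. If
$$
0<\varepsilon\le\big(1-\omega^{-1/2}\big)^2\,\frac{J-t-C_\omega\ln K}{K}, \tag{13}
$$
then SWML decoding with window size $W$ has
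$$
P_b\le2^{-2^t},\qquad P_e\le M_0\,2^{-2^t}.
$$

*Proof:* See Appendix B. ∎

## VI. Thresholds

**Corollary 1.** Let $0<R<1$, and let $K\to\infty$ with $J/K\to1-R$.

(a) There is an explicit sequence of $(J,K)$-regular QC block codes whose FER under BP decoding tends to zero at $\varepsilon=J/K-O(\ln K/\sqrt K)$, and hence at every fixed $\varepsilon<1-R$.

(b) Fix $\varepsilon\in(0,1-R)$ and put $\gamma=(1-R-\varepsilon)/2$. There are explicit parent codes whose FER under BP decoding tends to zero uniformly over
$$
\exp\big(K^{1+o(1)}\big)\le M_0\le2^{2^{\gamma K}}.
$$

(c) For any $J\times K$ monomial parent codes, vanishing FER under BP decoding at a fixed $\varepsilon$ requires
$$
\ln M_0\ge(1-o(1))K\ln\frac1{1-\varepsilon},\qquad \ln\ln M_0\le(1+o(1))J\ln J .
$$

(d) Fix $\omega>1$ and $\varepsilon<(1-R)(1-\omega^{-1/2})^2$. Choose the degrees independently and uniformly from $\{0,\dots,\bar\mu\}$, where $\bar\mu\ge K^{5JK}$ and $\omega\bar\mu\le W\le M_0\le2^{K^3/2}$. With probability tending to one, the FER of SWML decoding is at most $2^{-K^3/2}$.

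*Proof:* For (a), apply Theorem 2 with $F=1$, $q=\lceil\sqrt K\rceil$, and $M_0=2\mu$. By (11), $\ln\ln M_0=O(\sqrt K\ln K)$, so $t$ can be taken of the same order.

For (b), take $F=1$, $q=\lceil\sqrt{\ln K}\rceil$, and $t=\lceil\gamma K\rceil+1$. Then (10) holds for large $K$, and $q^{Cq}=K^{o(1)}$.

Part (c) follows from Theorem 3. Part (d) follows from (12) and Theorem 4 with $t=\lceil3\log_2K\rceil$. ∎

For all these sequences, the density evolution threshold (2) tends to zero.

## VII. Conclusion

Suitably designed regular QC LDPC block codes with growing weights approach the capacity of the BEC under BP decoding alone. The channel itself supplies the region from which decoding starts. For typical parent codes with large weights and memory, SWML decoding comes within any fixed distance of capacity with a window of a constant number of syndrome memories.

The bounds give no information for small weights such as $(3,6)$. It remains open whether BP decoding alone approaches capacity for random degree matrices, and whether the factor $(1-\omega^{-1/2})^2$ can be improved.

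## Appendix A

### Proof of Theorem 2

*1) Parameters.* By (6), we have $s+4\le C(\ln q+\ln\ln(KF))$ for a sufficiently large absolute constant $C$. Then (10) gives $\ell/q\le(J-t-2q)/K$. Hence $\ell<q$ and
$$
2g\ell\le K\ell/q+2\ell\le J-t,
$$
so that $T\ge t$.

The vectors (7) lie in the square $S=[-B,B]^2\cap\mathbb Z^2$. On $S$, the map $\phi$ is injective and $|\phi|\le4B^2$. Thus the degrees (8) lie in $[0,8B^2]$, and
$$
(K-1)Q_T\le\mu\le KQ_T.
$$
In particular, $M_0\ge2\mu\ge KQ_T$. The congruences hold because $F$ divides $B$ and the coordinates of all $\boldsymbol a_i$. Finally,
$$
\Delta^2\le F^4(12q^3)^{4q+4} \tag{14}
$$
and $\ln B=O(K\Delta^2\ln q)$, which proves (11).

In Steps 2–5, we study the inner rows over $\mathbb Z^2$ with the degrees (7). Unused column labels are treated as columns of known zeros, with $f_{jk}=0$.

*2) Ladders in every direction.* Let $\boldsymbol u=(u_1,u_2)$ be a unit vector, and let $h(\boldsymbol z)=\boldsymbol u\cdot\boldsymbol z$.

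At most one index $i\le\ell$ satisfies $|u_1+iu_2|<1/(3\ell)$. Indeed, two such indices would give $|u_2|<2/(3\ell)$ and $|u_1|<(2\ell-1)/(3\ell)$, contradicting $|u_1|+|u_2|\ge1$. Discard this index, or an arbitrary index if there is none. For the remaining $\ell-1$ indices, $\alpha_i=|h(\boldsymbol a_i)|$ satisfies
$$
2F\le\frac{FN^{\ell+1-i}}{3\ell}\le\alpha_i\le2\ell FN^{\ell+1-i}. \tag{15}
$$

Fix $b$ and a sign $\sigma'$. Select the columns $(b,\sigma'\kappa)$, $\kappa=1,\dots,q$, in this order. For each remaining $i$, in increasing order, select the row $(b,i,\sigma)$ with $\sigma\sigma'h(\boldsymbol a_i)>0$. We show that this is a ladder with $\delta_i=\alpha_i/2\ge1$.

Apart from the terms $f_{jk}u_1$, the degrees of the selected columns in this row have heights $\alpha_i,2\alpha_i,\dots,q\alpha_i$, and all other degrees have height at most zero. The terms $f_{jk}u_1$ change any difference by less than $F\le\alpha_i/2$. This proves (L1). By (15), the right-hand side of (L2) is at most
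$$
q\alpha_i\le2q\ell FN^{\ell+1-i}=\frac{FN^{\ell+2-i}}{6\ell},
$$
which is at most $\delta_{i'}$ for every remaining $i'<i$. This proves (L2).

Thus, for every $\boldsymbol u$, each column belongs to a ladder with $\ell-1$ rows. Such a ladder is specified by $b$, $\sigma'$, the discarded index, and $\ell-1$ signs. Over all $\boldsymbol u$, at most $g\ell2^\ell\le Kq2^q$ different ladders arise. Note that badness depends only on the selected rows and columns, and not on $\boldsymbol u$.

Symbols within distance $\ell$ of each other have positions at Euclidean distance at most $\ell(4q\ell FN^\ell+F)\le\rho$.

*3) Defects.* Put $\varepsilon'=\varepsilon+1/q$, which is less than one because $\ell<q$. Generate a preliminary erasure pattern with probability $\varepsilon'$. Independently, *mark* every symbol with probability $1-\varepsilon/\varepsilon'\ge1/q$. The symbols that are preliminarily erased and unmarked form the actual erasure pattern, which has the required distribution.

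Call a position *defective* if, in the preliminary pattern, one of its symbols is $(\ell-1)$-bad for one of the ladders of Step 2. Since $\ell-1\ge\varepsilon'q+s+1$, Lemmas 1 and 2 give
$$
\Pr(\boldsymbol z\text{ is defective})\le Kq2^q\,2^{-2^s}. \tag{16}
$$

*4) Growth of a disc.* Suppose that all symbols at positions within Euclidean distance $\Delta$ of a point $\boldsymbol c$ are known, and that no position within $2\Delta$ of $\boldsymbol c$ is defective. We claim that BP decoding recovers all symbols within $2\Delta$ of $\boldsymbol c$.

Consider the positions $\boldsymbol z$ in increasing order of $d=|\boldsymbol z-\boldsymbol c|\in(\Delta,2\Delta]$, and take $\boldsymbol u=(\boldsymbol z-\boldsymbol c)/d$. To recover the symbols at $\boldsymbol z$, Lemma 2(b) requires only positions $\boldsymbol z'$ with $|\boldsymbol z'-\boldsymbol z|\le\rho$ and $\boldsymbol u\cdot(\boldsymbol z'-\boldsymbol z)\le-1$. These satisfy
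$$
|\boldsymbol z'-\boldsymbol c|^2\le d^2-2d+\rho^2<d^2,
$$
so their symbols are already known. This proves the claim. All checks used lie within $3\Delta$ of $\boldsymbol c$.

*5) Reaching the origin.* To each site $\boldsymbol y\in\mathbb Z^2$, assign the disc $D_{\boldsymbol y}$ of radius $\Delta$ centered at $\Delta\boldsymbol y$. Call the site *open* if no position within $2\Delta$ of this center is defective, and *closed* otherwise. By Step 4, if an open site has a known disc, the discs of its four neighbors are recovered.

By (6), (14), and (16), a site is closed with probability
$$
\beta\le25\Delta^2Kq2^q\,2^{-2^s}\le(80K)^{-49}.
$$
The state of a site depends only on preliminary erasures within $3\Delta$ of its center. Sites in one residue class modulo $7\mathbb Z^2$ are therefore independent, and any $n$ given sites are all closed with probability at most $\beta^{n/49}$.

We use planar duality for site percolation [18]. If no infinite open nearest-neighbor path starts at the origin, then the origin is closed or is surrounded by a circuit of closed sites, with diagonal steps allowed. There are at most $n8^n$ such circuits with $n$ sites. Counting a closed origin as the case $n=1$, the probability of this event is at most
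$$
\sum_{n\ge1}n8^n\beta^{n/49}\le\sum_{n\ge1}(5K)^{-n}\le\frac1{4K}.
$$

Otherwise, use the preliminary pattern to choose a self-avoiding open path of $P$ sites starting at the origin. At least $P/9$ of its sites lie in one residue class modulo $3\mathbb Z^2$, and their discs are disjoint. Each disc contains at most $9K\Delta^2$ symbols. The marks are independent of the path, so the probability that none of these discs is entirely marked is at most
$$
\exp\big(-q^{-9K\Delta^2}P/9\big)=e^{-2K}\le\frac1{4K}.
$$

An entirely marked disc has no actual erasures. From it, decoding proceeds along the path to $D_{\boldsymbol 0}$, using only checks contained in $S$. We conclude that BP decoding with the checks contained in $S$ recovers all symbols at the origin with probability at least $1-1/(2K)$.

*6) The tail-biting code.* For each $\tau$, the map $\boldsymbol z\mapsto\tau+\phi(\boldsymbol z)\bmod M_0$ is injective on $S$, since $M_0>8B^2$. It takes the checks contained in $S$ to inner checks of the QC code. Hence the BP decoder has a profile of mass at most $1/2$ with range $[-\lambda_0,\lambda_0]$, where $\lambda_0=4B^2$.

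We apply Lemma 3 to the outer rows in turn. Put $\lambda_i=\lambda_{i-1}+(K-1)Q_i+F$. We have $2\lambda_0+F\le Q_1$, and by induction
$$
2\lambda_i+F\le(2K-1)Q_i+2F\le2KQ_i=Q_{i+1}.
$$
Thus the $K$ translates of $[-\lambda_{i-1},\lambda_{i-1}]$ by the degrees (9) are disjoint. Together they lie in an interval of at most $KQ_i\le M_0$ integers, so they remain disjoint modulo $M_0$.

Lemma 3 therefore applies at each step and gives a range contained in $[-\lambda_i,\lambda_i]$. After $t$ steps, the mass is at most $2^{-2^t}$. ∎

## Appendix B

### Proof of Theorem 4

Put $\theta=\omega^{-1/2}$ and $L=2K^4$. For an integer matrix $z$, write $\varphi(z)=\sum z_{jk}w_{jk}$.

We improve a profile of the SWML decoder in stages, each using new rows. Throughout, $p_k\le\varepsilon\le1-\theta$. The range $A$ consists of the residues $\varphi(z)$, where $z$ is supported on the rows already used and $|z_{jk}|\le L$. Initially, $E(k,\tau)$ is the event that $(k,\tau)$ is erased, $A=\{0\}$, and the mass is $\varepsilon K$.

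Steps 1–4 prove the following statement.

(∗) *If the mass is at most $m>0$ and $r=\lceil m/(1-\theta)\rceil$ unused rows are available, these rows reduce the mass to at most $\theta m+3/\theta$.*

*1) A finite system with small nullity.* Number the new rows $1,\dots,r$. Consider (1) over $\mathbb Z^{r\times K}$, with the unit matrices $e_{jk}$ as degrees. This is a ladder for $h(e_{jk})=(k-1)K^{r-j}$. Keep the symbols with positions in $\Lambda=\{1,\dots,L\}^{r\times K}$ and the checks contained in $\Lambda$. There are at most $r|\Lambda|$ such checks.

Erase symbols independently, with probability $p_k/(1-\theta)$ in column $k$. The *nullity* is the dimension of the space of solutions supported on the erased symbols.

Call a position *interior* if all its coordinates lie in $[r+1,L-r]$. At most $K\cdot rK\cdot(2r/L)|\Lambda|\le|\Lambda|$ symbols have noninterior positions. Reveal these symbols and all $r$-bad interior symbols. Lemma 2(b) then recovers all remaining symbols in order of increasing height. By Lemmas 1 and 2(a), the expected number of $r$-bad interior symbols is at most $|\Lambda|$. Hence the expected nullity is at most $2|\Lambda|$.

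*2) Restriction to windows.* Partition $\mathbb Z$ into consecutive intervals of $W$ integers. Discard the check $(j,z)$ unless $[\varphi(z),\varphi(z)+\mu]$ lies in one interval. For a uniformly random offset of the partition, each check is discarded with probability $\mu/W\le\theta^2$. Fix an offset for which at most $\theta^2r|\Lambda|$ checks are discarded.

The remaining system has expected nullity at most $(2+\theta^2r)|\Lambda|$. It splits into subsystems on disjoint sets of symbols, one for each interval.

*3) Thinning.* Visit the erased symbols in a fixed order, and reveal each independently with probability $\theta$. The erasure probability in column $k$ becomes $p_k$.

Let $U$ be the number of symbols that are undetermined when visited. Revealing such a symbol lowers the nullity by one, so $\theta\,{\rm E}\{U\}\le(2+\theta^2r)|\Lambda|$. A symbol that is undetermined at the end was undetermined when visited and was not revealed. The expected number of such symbols is therefore at most
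$$
(1-\theta){\rm E}\{U\}\le\frac{1-\theta}{\theta}(2+\theta^2r)|\Lambda|\le\Big(\theta m+\frac3\theta\Big)|\Lambda| .
$$
Consequently, there is a position $z^*\in\Lambda$ such that the probabilities $p'_k$ of $(k,z^*)$ being undetermined satisfy $\sum_kp'_k\le\theta m+3/\theta$. Also, $p'_k\le p_k$.

*4) Transfer to the QC code.* Fix $\tau$. In the system of Step 2, declare $(k',z)$ erased if $E(k',\tau+\varphi(z-z^*))$ occurs. Let $E'(k,\tau)$ be the event that $(k,z^*)$ is then undetermined.

The sets $A+\varphi(z)$, $z\in\Lambda$, are pairwise disjoint modulo $M_0$. Otherwise there would be a relation with coefficients at most $2L=4K^4$ in absolute value and nonzero on the new rows. Thus the declared erasures at distinct positions are independent.

Two symbols at the same position lie in different connected components of the system. To see this, assign to $(k,z)$ the vector of column sums of $z$ minus the $k$-th unit vector. This vector is the same for all symbols of a check. Hence the declared erasures in each component are independent, with probabilities $p_k$ as in Step 3. It follows that $E'(k,\tau)$ has probability $p'_k$.

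The map $z\mapsto\tau+\varphi(z-z^*)\bmod M_0$ is injective on $\Lambda$ and takes the checks of each subsystem into a single window. The decoder eventually recovers the images of all symbols not declared erased. If $E'(k,\tau)$ does not occur, these symbols and the checks of one window determine $(k,\tau)$, so it is recovered as well.

The events $E'$ have range $A+\varphi(\Lambda-z^*)$, which is contained in a range of the required form. This proves (∗).

*5) Counting the rows.* Put $m^{(0)}=\varepsilon K$ and $m^{(i+1)}=\theta m^{(i)}+3/\theta$. Then
$$
m^{(i)}\le\theta^i\varepsilon K+c,\qquad c=\frac{3}{\theta(1-\theta)} .
$$
After $I=\lceil\ln K/\ln(1/\theta)\rceil$ applications of (∗), the mass is at most $1+c$. The number of rows needed is
$$
\sum_{i<I}\Big\lceil\frac{m^{(i)}}{1-\theta}\Big\rceil\le\frac{\varepsilon K}{(1-\theta)^2}+O_\omega(\ln K).
$$

We now apply Lemma 3 to unused rows, one at a time. Its disjointness condition follows from freeness, and the range keeps the required form. Since $p_k\le1-\theta$, we have $1-p_k\ge e^{-p_k/\theta}$. By (5), each row multiplies the mass by at most $1-e^{-(1+c)/\theta}$. Thus $O_\omega(1)$ rows reduce the mass to at most $1/2$, and $t$ further rows reduce it to at most $2^{-2^t}$.

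For a suitable $C_\omega$, the total number of rows needed is at most $\varepsilon K/(1-\theta)^2+C_\omega\ln K+t$. By (13), this does not exceed $J$. ∎
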